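# Lower Bounds on the Stability and Privacy of Stochastic Gradient Descent for AUC Maximization with the Hinge Loss in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2021a) proved that $T\ge n$ steps of pairwise SGD with step size $\eta$ on $n$ examples have uniform argument stability $\tilde{\mathcal O}(\eta\sqrt T+\eta T/n)$ for convex Lipschitz losses. The first term is the price of non-smoothness. Earlier lower bounds of this order use specially designed losses in a dimension that grows polynomially with $T$. We show that, for large $n$ and $C/T\le\eta\le T^{-1/2}$, this price is already paid by the *hinge loss in two dimensions*. Moving one example by at most $\eta$ can move the output by $\Omega(\eta\sqrt T)$ with constant probability. Consequently, for $\eta\le T^{-1/2}$ and $\delta\le1/n\le\epsilon\le1$, every Gaussian output perturbation that makes the algorithm $(\epsilon,\delta)$-private on a disc of radius 3 has worst-case excess risk $\Omega(\min\{1,\epsilon^{-1/2}(T^{-1/4}+n^{-1/2})\})$.

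We trace the instability to near ties among negative examples. In fixed dimension, $\eta\sqrt T$ can be replaced by $\eta\theta\sqrt T$, where $\theta$ is the mass of such ties. For features with bounded densities and small steps, pairing with all past examples therefore recovers the smooth-case stability up to logarithms. Using one fresh pair per step does not, and we determine its exact worst-case order over distributions and initial points.

## 1 Introduction

Let $S=\{z_i=(\mathbf x_i,y_i):i\in[n]\}$ be a dataset with features in the unit ball of $\mathbb R^d$ and labels in $\{\pm1\}$. AUC maximization seeks a linear score that ranks positive examples above negative ones. A standard surrogate is the pairwise hinge loss

$$\ell(\mathbf w,z,z')=\big(1-\langle\mathbf w,\mathbf x-\mathbf x'\rangle\big)_+\,\mathbb I_{[y=1\wedge y'=-1]}.\tag{1}$$

Yang et al. (2021a) analyzed the version of stochastic gradient descent (SGD) that pairs each sampled example with all earlier ones, with (1) as their leading example. Their stability bound is

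$$\tilde{\mathcal O}\big(\eta\sqrt T+\eta T/n\big).\tag{2}$$

For smooth losses and small steps, only the second term is present (Hardt et al., 2016; Shen et al., 2020). The first term is the reason they run $T=n^2$ iterations, and it also sets the noise level of their private algorithm.

One could hope that this term is irrelevant for (1). The known constructions that attain it spread the displacement over many orthogonal directions, using a maximum of many linear functions. The hinge loss has a single kink, and the dimension may be small. We determine how far (2) can be improved for this loss. Our contributions are the following.

- For large $n$, $T\ge n$ and $C/T\le\eta\le T^{-1/2}$, the term $\eta\sqrt T$ is attained by (1) in dimension two. The example has eight distinct feature vectors, starts from the origin, works for every choice of subgradients, and survives perturbations of the data of order $\eta$. In dimension one the term never appears.
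- In the same range, and for $\eta T\le n$ and $\delta\le1/n\le\epsilon\le1$, the noise added by Yang et al. (2021a) is necessary up to logarithms. This concerns the true privacy of their algorithm, so no finer analysis can avoid it. With $\eta\le T^{-1/2}$ and constant $\epsilon$, their private algorithm needs $\Omega(n^2)$ iterations to reach excess risk $\mathcal O(n^{-1/2})$.
- On a given dataset, $\eta\sqrt T$ can be replaced by $\eta\theta\sqrt T+\tilde{\mathcal O}(\eta\sqrt d)$, where $\theta$ measures near ties among the negative examples. Our lower bound has the same dependence on $\theta$ once $\eta\theta T$ and $\theta n$ exceed constants.
- Suppose the features have a bounded density in the plane, and make one pass with $\eta=n^{-1/2}$. Pairing with all past examples has stability $\tilde{\mathcal O}(n^{-1/2})$. With one pair per step, which is also SGD for the linear SVM, the worst case over distributions and initial points is $\Theta(n^{-1/3})$.

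**Other Related Work.** Pointwise versions of (2) are due to Bassily et al. (2020) and Lei and Ying (2020). The closest lower bound is that of Bassily et al. (2020), which uses dimension of order $\min\{T,\eta^{-2}\}$. Related constructions give lower bounds on overfitting (Amir et al., 2021) and irreproducibility (Ahn et al., 2022). Livni (2024) obtains a displacement of order $\eta\sqrt T$ in dimension of order $T^{1/3}$, and Vansover-Hager et al. (2025) adapt this to multi-pass SGD. We know of no earlier bound of this order for the hinge loss. Our instability does not imply overfitting, because linear predictors enjoy uniform convergence (see Amir et al., 2022).

Output perturbation of SGD with smooth losses was studied by Wu et al. (2017). Private learning with the hinge loss often smooths the loss first (Chaudhuri et al., 2011; Bassily et al., 2021), and Yang et al. (2021b) obtain better private rates with another pairwise algorithm. Our privacy lower bounds do not apply to those methods.

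Two familiar ideas enter the proofs. Averaging shifted copies of a function smooths it (Duchi et al., 2012). Fast oscillation can also alter slow motion in a transverse direction, as at the edge of stability (Damian et al., 2023).

## 2 Main Results

Throughout, the loss is (1), the norm is Euclidean, and $\mathcal W\subseteq\mathbb R^d$ is closed and convex. The letters $c,C$ denote positive absolute constants. The population risk is $R(\mathbf w)=\mathbb E[\ell(\mathbf w,z,z')]$, and $\epsilon_{\rm risk}(\mathbf w)=R(\mathbf w)-\inf_{\mathcal W}R$. For this loss, the algorithm of Yang et al. (2021a) takes the following form.

> **Algorithm 1.** Set $\mathbf w_1=0$ and draw $i_1,\dots,i_T$ independently and uniformly from $[n]$. For $t<T$, set $\mathbf w_{t+1}=\mathbf w_t$ if $y_{i_{t+1}}=-1$. Otherwise set
> $$\mathbf w_{t+1}=\Pi_{\mathcal W}\Big(\mathbf w_t+\frac\eta t\sum_{k\le t:\,y_{i_k}=-1}\phi_{t,k}\,(\mathbf x_{i_{t+1}}-\mathbf x_{i_k})\Big).$$
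> Return $\bar{\mathbf w}_T=\frac1T\sum_{t\le T}\mathbf w_t$.

The *activity* $\phi_{t,k}$ equals $1$ if the score $\langle\mathbf w_t,\mathbf x_{i_{t+1}}-\mathbf x_{i_k}\rangle$ is below $1$, and equals $0$ if it is above $1$. At equality it may be any number in $[0,1]$ chosen without knowledge of later draws.

Datasets $S,S'$ are neighbors if they differ in one example. Primes denote the run on $S'$ with the same indices. The algorithm is $\epsilon_{\rm stab}$-uniformly argument stable (UAS) with probability $1-\gamma$ if $\mathbb P[\|\bar{\mathbf w}_T-\bar{\mathbf w}_T'\|>\epsilon_{\rm stab}]\le\gamma$ for all neighbors.

### 2.1 Stability Analysis

A *slab of radius* $r\ge0$ is the set of points within distance $r$ of an affine hyperplane. Points in a thin slab receive almost equal scores from some linear ranker.

**Definition 1.** The *tie mass* of $S$ at resolution $\eta$ is

$$\theta_\eta(S)=\sup_{r\ge0}\ \sup_{A\text{ slab of radius }r}\Big\{\frac{\#\{i:y_i=-1,\ \mathbf x_i\in A\}}n-\frac r{32\eta}\Big\}\in[0,1].$$

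**Theorem 1.** *Let $d=2$, let $\mathcal W$ contain the disc of radius $3$ about the origin, and let $T\ge n\ge C$ and $\eta\le T^{-1/2}$.*

*(a) Suppose $1000/n\le\theta\le1$ and $\eta\theta T\ge C$. There are neighbors $S,S'$ with $\theta_\eta(S)\le\theta$ such that*

$$\mathbb P\big[\|\bar{\mathbf w}_T-\bar{\mathbf w}_T'\|\ge c\,\eta\theta\sqrt T\big]\ge1-e^{-T/(256n)}-T^{-2}\ge\tfrac1{300}.$$

*The two differing examples have the same label, and their features are within distance $\eta$. The bound persists if every feature vector is moved by at most $c\eta\theta$.*

*(b) There are neighbors such that $\|\bar{\mathbf w}_T-\bar{\mathbf w}_T'\|\ge c\min\{1,\eta T/n\}$ with probability at least $1/25$.*

Theorem 1 is proved in Section 3.1. Take $\theta=1$ and $\eta T\ge C$. Every UAS guarantee with $\gamma<1/300$ then has

$$\epsilon_{\rm stab}=\Omega\big(\min\{1,\eta\sqrt T+\eta T/n\}\big).$$

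In particular, if $\eta T\ge\sqrt n$, stability $\mathcal O(n^{-1/2})$ requires $T=\Omega(n^2)$. For smaller $\theta$, the example in (a) uses proportionally fewer negative examples.

The next theorem shows that near ties are necessary for this instability in fixed dimension.

**Theorem 2.** *Let $d\ge1$, $T\ge n$, $\eta>0$ and $\gamma\in(0,1)$, and start Algorithm 1 at any point of $\mathcal W$. For every $S$, with probability at least $1-\gamma$, all neighbors $S'$ simultaneously satisfy*

$$\max_{t\le T}\|\mathbf w_t-\mathbf w'_t\|\le6\eta\,\theta_\eta(S)\sqrt T+C\eta\Big(\sqrt d+\frac Tn\Big)\ln^2\frac{eT}\gamma .$$

*For $d=1$ the first term can be dropped.*

The proof is in Section 3.2. The earlier negative examples place their kinks at different locations, so their average behaves like a smooth loss unless many kinks nearly coincide.

### 2.2 Differentially Private Pairwise Learning

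An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all neighbors and all events $O$. We consider the private algorithm of Yang et al. (2021a) with an arbitrary data-independent noise level $\sigma>0$.

> **Algorithm 2.** Run Algorithm 1, draw $\mathbf g\sim\mathcal N(0,\sigma^2\mathbf I_d)$, and return $\mathbf w_{\rm priv}=\Pi_{\mathcal W}(\bar{\mathbf w}_T+\mathbf g)$.

A distance between coupled runs does not by itself limit privacy, since the hidden indices might conceal the change. In our example the two output *distributions* also differ.

**Theorem 3.** *Let $\mathcal W$ be $\mathbb R^2$ or a centered disc of radius at least $3$. Let $T\ge n\ge C$, $C/T\le\eta\le T^{-1/2}$ and $\delta\le1/n\le\epsilon\le1$. If Algorithm 2 is $(\epsilon,\delta)$-DP, then*

$$\sigma\ge\frac c\epsilon\min\Big\{1,\ \eta\sqrt T+\frac{\eta T}n\Big\}.$$

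For $\eta T\le n$, this matches the noise in Theorem 4 of Yang et al. (2021a) up to logarithms in $T$ and $1/\delta$.

**Theorem 4.** *Let $\mathcal W$ be the centered disc of radius $3$. Let $T\ge n\ge C$, $0<\eta\le T^{-1/2}$ and $\delta\le1/n\le\epsilon\le1$. If Algorithm 2 is $(\epsilon,\delta)$-DP, then for an i.i.d. sample from some distribution,*

$$\mathbb E[\epsilon_{\rm risk}(\mathbf w_{\rm priv})]\ge c\min\Big\{1,\ \frac1{\sqrt\epsilon}\Big(\frac1{T^{1/4}}+\frac1{\sqrt n}\Big)\Big\}.$$

Theorems 3 and 4 are proved in Appendices A.1 and A.2. For $d=2$, the upper bound in Theorem 5 of Yang et al. (2021a) has the same order, up to logarithms, when $\eta T=\sqrt{\epsilon/(T^{-1/2}+n^{-1})}$. Thus retuning can replace their factor $1/\epsilon$ by $1/\sqrt\epsilon$, but the quadratic number of iterations remains.

## 3 Main Proofs for Theorems 1 and 2

We repeatedly use the following form of Chernoff's bound. If $B$ is binomial, then $\mathbb Ee^B\le e^{2\mathbb EB}$, and hence

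$$\mathbb P[B\ge2\mathbb EB+x]\le e^{-x}.\tag{3}$$

### 3.1 Proof of Theorem 1

In rescaled coordinates, our data make Algorithm 1 imitate subgradient descent on

$$|V|+78\max\{|V|,\rho\}+42\max\{|V|,50\},$$

with step size $1$ in $V$ and step size of order $1/T$ in $\rho$. The run on $S$ settles near $V=0$, where $\rho$ decreases steadily. Once $\rho$ is small, there is also a stable oscillation around $V=\pm50$, in which $\rho$ stays essentially fixed. The changed example sends the run on $S'$ into this oscillation. One unit of $\rho$ corresponds to a distance of order $\eta\theta\sqrt T$.

**Parameters.** We first fix a sufficiently small absolute constant $\xi$, and then take $C$ sufficiently large. Constants in $\mathcal O(\cdot)$ are absolute and do not depend on $\xi$. Put

$$b=\Big\lfloor\frac{\theta n}{1000}\Big\rfloor,\quad q=\frac bn,\quad p=1-363q,\quad h=\frac{\eta q}4,\quad\mu=\frac{128}{pT},\quad\alpha=\sqrt{\frac\mu{312}}.$$

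Then $\theta/2000\le q\le\theta/1000$, $p\ge0.63$ and $0.64\le\alpha\sqrt T\le0.81$. Also $h\le\min\{\alpha/2000,\xi\}$ and $3/h\le\xi T$. We write $\mathbf w=(u,v)$ and define $U,V$ by

$$u=hU/\alpha,\qquad v=2+2hV.\tag{4}$$

**The datasets.** Let $\mathbf a_0=(0,-\frac12)$ and $\mathbf a_j=(\alpha s_j,\frac12(1-hc_j))$, where

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $m_j$ | 1 | 21 | 21 | 39 | 39 |
| $c_j$ | 0 | 50 | −50 | 130 | −130 |
| $s_j$ | 0 | 0 | 0 | 1 | −1 |

Group $0$ consists of $121b$ negative examples at $-\mathbf a_0$. Group $j\ge1$ consists of $2m_jb$ negative examples at $-\mathbf a_j$. The other $pn$ examples of $S$, including the $n$-th, are positive and lie at the origin. In $S'$, the $n$-th feature vector is $(0,5h)$.

We allow every feature vector to be displaced by at most $\xi h$. Clearly $\theta_\eta(S)\le363q\le\theta$.

**The good event.** Let $t_0=\lceil1/(q\sqrt\eta)\rceil$, so that $qt_0\ge T^{1/4}$ and $t_0\le T^{3/4}$. Let $E$ be the event that the following hold.

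1. For $t_0\le t\le T$, each group's count among $i_1,\dots,i_t$ is within a factor $1\pm\xi$ of its mean.
2. For $t\le T$, the number of positive draws among $i_1,\dots,i_t$ is within $\xi T$ of $pt$.
3. The index $n$ is drawn at most $\xi T$ times.

The Chernoff and Hoeffding bounds give

$$\mathbb P[E^c]\le12Te^{-\xi^2T^{1/4}/3}+2Te^{-2\xi^2T}+e^{-\xi T/2}\le T^{-2}.$$

Let $\mathcal D=\{-1\le U\le129,\ v\ge-1,\ V\le200\}$. On this set $|u|\le0.1$ and $|v|\le2.1$. A step has length at most $2\eta$, so steps from $\mathcal D$ are unaffected by the projection.

**Lemma 1.** *Assume that $E$ holds, $t\ge t_0$, the current iterate lies in $\mathcal D$, and $y_{i_{t+1}}=1$. Let $\kappa=10$ if the run is on $S'$ and $i_{t+1}=n$, and let $\kappa=0$ otherwise. Set*

$$Z=V_t+\kappa,\qquad\rho=130-U_t,\qquad(\tau_1,\dots,\tau_5)=(0,50,-50,\rho,-\rho).$$

*There are $\lambda_j\in[-1,1]$, equal to $\operatorname{sgn}(Z-\tau_j)$ whenever $|Z-\tau_j|\ge\frac14$, such that*

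$$|V_{t+1}-V_t+\Gamma|\le\tfrac14,\qquad U_{t+1}-U_t=\mu(\chi+\mathcal O(\xi)),$$

*where $\Gamma=\sum_jm_j\lambda_j$ and $\chi=(\lambda_5-\lambda_4)/2\in[0,1]$.*

*Proof.* Pairs with group $0$ have score $-v_t/2+\mathcal O(h)<1$, so they are active. For group $j\ge1$, the score minus $1$ equals

$$h\big[Z-\tau_j-hV_t(c_j-\kappa)+e\big],\qquad|e|\le6\xi.$$

If $|V_t|\le1000$, the last two terms in brackets total less than $\frac14$ in absolute value. If $V_t<-1000$, they total at most $211$, because $|hV_t|\le\frac32$, while $Z-\tau_j<-800$.

Define $(1-\lambda_j)/2$ to be the average activity of the pairs with group $j$. The sign property follows. By condition 1 and $\sum_jm_j=121$,

$$v_{t+1}-v_t=\frac{\eta q}2\Big[\sum_jm_j(1-\lambda_j)-121+\mathcal O(\xi)\Big]=2h[-\Gamma+\mathcal O(\xi)].$$

Similarly, using $h\le\alpha$ to bound the displacements,

$$u_{t+1}-u_t=\eta q\alpha\,[39(\lambda_5-\lambda_4)+\mathcal O(\xi)].$$

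The claimed updates follow from (4). Finally, $\rho\ge1$ implies that $\lambda_5=1$ or $\lambda_4=-1$, so $\chi\in[0,1]$. ∎

*Proof of Theorem 1(a).* Steps 1–3 describe the runs on the event $E$.

**Step 1: both runs stay in $\mathcal D$.** Only $\mathcal O(qt_0)$ negative examples are drawn up to time $t_0$. Summing the weights $\eta/t$, the path length up to that time is $\mathcal O(\eta qt_0\ln T)\le\xi$. All horizontal feature differences are $\mathcal O(\alpha)$, so in this period $|U_t|=\mathcal O(\alpha^2t_0\ln T)\le\xi$. Hence $\mathbf w_{t_0}\in\mathcal D$ and $-2/h\le V_{t_0}<-200$.

As long as the run stays in $\mathcal D$, Lemma 1 and condition 2 give

$$U_s-\mathcal O(\xi)\le U_t\le128t/T+\mathcal O(\xi)\qquad(s\le t).\tag{5}$$

In particular, $\rho\ge\frac74$. Moreover, $|\Gamma|\le121$ always, $\Gamma\ge1$ if $Z\ge\frac14$, and $\Gamma\le-1$ if $Z\le-\frac14$. Thus $V$ rises by at least $\frac34$ at each positive draw until it enters $[-200,200]$, and it never leaves that interval.

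By induction, both runs stay in $\mathcal D$ and (5) holds throughout. The entry takes at most $3/h\le\xi T$ positive draws after $t_0$, hence $\mathcal O(\xi T)$ steps. Therefore the time averages satisfy

$$\bar v=2+\mathcal O(\xi),\qquad\bar v'=2+\mathcal O(\xi).\tag{6}$$

**Step 2: the run on $S$ keeps moving.** Here $Z=V_t$. During the first $3/h$ positive draws after $t_0$, we have $\rho\ge129$. For $V_t\le-\frac14$, Lemma 1 then gives

$$-\Gamma=1\ \text{ if }V_t\ge-49,\qquad-\Gamma\le43\ \text{ if }V_t\ge-128,\qquad-\Gamma\le121\ \text{ always}.$$

In each case $V_t+\frac34\le V_{t+1}\le1$. So the run reaches $|V|\le\frac32$ within these draws.

On this interval, $\rho\ge\frac74$ implies $\Gamma=\lambda_1$ and $\chi=1$. If $|V_t|\ge\frac14$, then $|V_{t+1}|\le1$. Otherwise $|V_{t+1}|\le\frac32$. The interval is therefore invariant, and

$$U_t=128t/T+\mathcal O(\xi)\ \text{ for all }t\le T,\qquad\bar U=64+\mathcal O(\xi).\tag{7}$$

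**Step 3: the run on $S'$ can be trapped.** Suppose $U'$ has reached $126$. By (5), we have $\rho\le\frac{19}4$ from then on. Consequently $|Z|\ge5$ implies $\chi=0$ and $79\le\operatorname{sgn}(Z)\Gamma\le121$.

We claim that $\mathcal K=\{15\le|V|\le85\}$ is now invariant. In $\mathcal K$, for either value of $\kappa$, the number $Z$ has the sign of $V'_t$ and $|Z|\ge5$. Lemma 1 gives the following ranges.

| $\lvert V'_t\rvert$ | $\lvert\Gamma\rvert$ | $\lvert V'_{t+1}\rvert$ |
|---|---|---|
| $[15,39]$ | $79$ | $[39,65]$ |
| $[39,61]$ | $[79,121]$ | $[17,83]$ |
| $[61,85]$ | $121$ | $[35,61]$ |

This proves the claim, and $\chi=0$ throughout $\mathcal K$.

If instead $|V'_t|\le5$ and $i_{t+1}=n$, then $Z\in[5,15]$ and $\Gamma=79$. Hence $V'_{t+1}\in[-85,-73]$, and the run enters $\mathcal K$.

**Step 4: the probability estimate.** On the whole probability space, call step $t$ a *trial* if $\max_{s\le t}U'_s\ge126$, $|V'_t|\le5$ and $y_{i_{t+1}}=1$. Given the past and that step $t$ is a trial, $i_{t+1}=n$ has probability at least $1/n$.

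Let $N=\lceil T/256\rceil$. Let $F$ be the event that there are at least $N$ trials and that none of the first $N$ draws the index $n$. Then $\mathbb P[F]\le(1-1/n)^N\le e^{-T/(256n)}$.

On $E\setminus F$, consider the positive draws after $U'$ reaches $126$. By Step 3, $\chi$ vanishes except at no more than $N$ trials and $\xi T$ draws of $n$. Since $\mu N\le1$, we get $U'_t\le127+\mathcal O(\xi)$ for all $t$. Together with (5), this gives

$$\bar U'\le\int_0^1\min\{128x,127\}\,dx+\mathcal O(\xi)=64-2^{-8}+\mathcal O(\xi).\tag{8}$$

By (7) and (8), on $E\setminus F$ we have $\bar u-\bar u'\ge2^{-9}h/\alpha\ge c\eta\theta\sqrt T$. ∎

*Proof of Theorem 1(b).* Let $S$ have $\lceil n/2\rceil$ negative labels and all features equal to zero, so that $\bar{\mathbf w}_T=0$. In $S'$, move one positive example to $(1,0)$. Then $v'_t=0$ and $u'_t$ is nondecreasing.

With probability at least $1-T^{-2}$, at least a quarter of the first $t$ draws are negative, for every $t\in[T/4,T]$. In this range, each draw of the moved example adds at least $\eta/4$ to $u'$, unless $u'\ge1$ already.

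The number of these draws in steps $t\in[T/4,T/2]$ is binomial with mean at least $T/(5n)\ge1/5$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/24$. Hence $\bar u'\ge\frac13\min\{1,\eta T/(40n)\}$ with probability at least $1/25$. ∎

### 3.2 Proof of Theorem 2

The first lemma replaces the non-expansiveness of smooth gradient steps used by Hardt et al. (2016).

**Lemma 2.** *Let $\mathbf x,\mathbf x_1,\dots,\mathbf x_m$ lie in the unit ball, with $m\le t$. Suppose every slab of radius $r$ contains at most $t(\vartheta+r/(16\eta))$ of the $\mathbf x_k$. Put $\mathbf a_k=\mathbf x-\mathbf x_k$, and let $\phi_k,\phi'_k$ be activities at $\mathbf w,\mathbf w'$. Then*

$$\Big\|\mathbf w-\mathbf w'+\frac\eta t\sum_k(\phi_k-\phi_k')\mathbf a_k\Big\|^2\le\|\mathbf w-\mathbf w'\|^2+8\eta^2\min\{1,\vartheta\}^2.$$

*Proof.* Let $\omega_k=|\phi_k-\phi'_k|/t$ and $\omega=\sum_k\omega_k\le1$. We may assume $\omega>0$. Since activity decreases with the score, the squared distance changes by at most

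$$4\eta^2\omega^2-2\eta\sum_k\omega_k|\langle\mathbf w-\mathbf w',\mathbf a_k\rangle|.\tag{9}$$

Whenever $\omega_k>0$, the number $1$ lies between the two scores. In particular, one of the two parameters, say $\mathbf w$, has norm at least $\frac12$. Let $r_k$ be the distance from $\mathbf x_k$ to the hyperplane $\{\mathbf x':\langle\mathbf w,\mathbf x-\mathbf x'\rangle=1\}$. For $\omega_k>0$,

$$|\langle\mathbf w-\mathbf w',\mathbf a_k\rangle|\ge|\langle\mathbf w,\mathbf a_k\rangle-1|\ge r_k/2.$$

The slab condition gives

$$\sum_k\omega_kr_k=\int_0^\infty\sum_{k:r_k>r}\omega_k\,dr\ge\int_0^\infty\Big(\omega-\vartheta-\frac r{16\eta}\Big)_+dr=8\eta(\omega-\vartheta)_+^2.$$

Thus (9) is at most $4\eta^2\omega^2-8\eta^2(\omega-\vartheta)_+^2\le8\eta^2\vartheta^2$. It is also at most $4\eta^2$. ∎

**Lemma 3.** *Let $Q_t$ be the empirical measure of the first $t$ terms of an i.i.d. sequence with law $Q$. Put $H=8(d+1)\ln(2T+1)+4\ln(8T/\gamma)$. With probability at least $1-\gamma/2$, for all $t\le T$ and all slabs $A$,*

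$$Q_t(A\times\{-1\})\le2Q(A\times\{-1\})+H/t.$$

*Proof.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $\mathbb S$, it states that, with probability at least $1-\beta$, every set $O$ in the class satisfies

$$Q_t(O)-Q(O)\le2\sqrt{Q_t(O)\ln(4\mathbb S(2t)/\beta)/t}.$$

This implies $Q_t(O)\le2Q(O)+4\ln(4\mathbb S(2t)/\beta)/t$. A slab is an intersection of two halfspaces, so Sauer's lemma gives $\mathbb S(2t)\le(2t+1)^{2(d+1)}$. Take $\beta=\gamma/(2T)$ and apply a union bound. ∎

*Proof of Theorem 2.* Apply Lemma 3 to the uniform distribution on $S$. The negative examples drawn up to time $t$ then satisfy the hypothesis of Lemma 2 with $\vartheta_t=2\theta_\eta(S)+H/t$.

Suppose $S'$ differs from $S$ at index $i$, which is drawn $N_i$ times. Let $\beta_t$ be the fraction of the $t$ pairs at step $t$ that involve $i$. As in Yang et al. (2021a),

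$$\sum_{t<T}\beta_t\le\sum_{t<T}\Big(\mathbb I_{[i_{t+1}=i]}+\frac1t\sum_{k\le t}\mathbb I_{[i_k=i]}\Big)\le N_i(2+\ln T).$$

Let $\Delta_t=\|\mathbf w_t-\mathbf w_t'\|$. Replacing $S'$ by $S$ in the step from $\mathbf w'_t$ changes that step by at most $4\eta\beta_t$. Since projection is non-expansive, Lemma 2 yields

$$\Delta_{t+1}\le\sqrt{\Delta_t^2+8\eta^2\min\{1,\vartheta_t\}^2}+4\eta\beta_t.$$

By induction,

$$\max_{t\le T}\Delta_t\le\eta\Big(8\sum_{t<T}\min\{1,\vartheta_t\}^2\Big)^{1/2}+4\eta N_i(2+\ln T).\tag{10}$$

We have $\sum_t\min\{1,H/t\}^2\le2H$. By Minkowski's inequality, the first term of (10) is therefore at most $6\eta\theta_\eta(S)\sqrt T+4\eta\sqrt H$. By (3), with probability at least $1-\gamma/2$, all $N_i$ are at most $2T/n+\ln(2n/\gamma)$. This proves the general bound.

If $d=1$, two subgradients of the same step loss differ by at most $4$, and their difference has the sign of $\mathbf w_t-\mathbf w'_t$ when both quantities are nonzero. Thus $\Delta_{t+1}\le\max\{\Delta_t,4\eta\}+4\eta\beta_t$. It follows that $\Delta_t\le4\eta+4\eta N_i(2+\ln T)$. ∎

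## 4 Applications

We now turn to random data with continuous features. For $j\in\{1,2\}$ with $j\le d$, a random vector satisfies $(\mathrm H_j)$ if its projection onto every $j$-dimensional subspace has a density bounded by $L\ge1$. Condition $(\mathrm H_0)$ imposes no restriction.

**Pairing with All Past Examples.** A density condition on the negative class alone removes the term $\eta\sqrt T$.

**Corollary 1.** *Let $S$ be i.i.d., and suppose the features of the negative class satisfy $(\mathrm H_1)$. Let $\eta\le1/(128L)$ and $T\ge n$, and start at any point of $\mathcal W$. With probability at least $1-2\gamma$ over $S$ and the indices, all neighbors $S'$ satisfy*

$$\|\bar{\mathbf w}_T-\bar{\mathbf w}'_T\|\le C\eta\Big(\frac Tn+\sqrt{\frac{dT}n}\Big)\ln^2\frac{eT}\gamma.$$

*The same holds for the one-pass version, in which $T=n$ and $i_t=t$.*

*Proof.* A slab of radius $r$ has negative-class probability at most $2Lr$. Lemma 3, applied to the population, gives $\theta_\eta(S)\le\min\{1,H/n\}\le\sqrt{H/n}$. Now use Theorem 2. For one pass, Lemma 3 allows $\vartheta_t=H/t$ in (10), and $N_i=1$. ∎

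The corollary concerns typical datasets, so it does not give differential privacy.

**One Pair per Step and the Linear SVM.** Consider instead the iteration

$$\mathbf w_{t+1}=\Pi_{\mathcal W}\big(\mathbf w_t+\eta\,\mathbf a_t\,\mathbb I_{[\langle\mathbf w_t,\mathbf a_t\rangle<1]}\big),\tag{11}$$

where the $\mathbf a_t$ are i.i.d. in the unit ball. In AUC maximization, $\mathbf a_t$ is the difference of a fresh positive and a fresh negative feature vector. With $\mathbf a_t=y_t\mathbf x_t$, (11) is one-pass SGD for the linear SVM. The primed run replaces one $\mathbf a_i$ by a fixed vector in the unit ball.

**Theorem 5.** *Let $C/T\le\eta\le T^{-1/2}$ and $j\in\{0,1,2\}$. Put*

$$M_0=T,\qquad M_1=\eta T,\qquad M_2=(\eta T)^{2/3}.$$

*(a) If $\mathbf a_t$ satisfies $(\mathrm H_j)$, then $\mathbb E\|\bar{\mathbf w}_T-\bar{\mathbf w}'_T\|\le3\eta\sqrt{LM_j}$ for every initial point and every replacement.*

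*(b) Let $d=2$, and let $\mathcal W$ contain the centered disc of radius $3$. There are a law satisfying $(\mathrm H_j)$ with an absolute constant $L$, an initial point in that disc, and a replacement of $\mathbf a_1$, such that $\mathbb E\|\bar{\mathbf w}_T-\bar{\mathbf w}'_T\|\ge c\eta\sqrt{M_j}$.*

The proof is in Appendix A.3. The case $j=0$ of (a) is the known bound of Bassily et al. (2020).

**Remark 1.** For $T=n$ and $\eta=n^{-1/2}$, the three exact orders are $1$, $n^{-1/4}$ and $n^{-1/3}$. To obtain a ranking problem from (b), put the positive examples at the origin and the negative examples at $-\mathbf a_t$. In the unit disc, $(\mathrm H_2)$ implies $(\mathrm H_1)$ with constant $2L$. For $j=1,2$ and large $n$, Corollary 1 therefore gives stability $\tilde{\mathcal O}(n^{-1/2})$ on the same problem from the same initial point. Pairing with all past examples is polynomially more stable there than using one pair.

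## 5 Conclusions

For $T\ge n$ and $C/T\le\eta\le T^{-1/2}$, the non-smooth term in the bound of Yang et al. (2021a) cannot be reduced by restricting to the hinge loss or to any fixed dimension $d\ge2$. It causes a real loss of utility for their private algorithm. On individual datasets it can be reduced, by a factor governed by near ties among the negative examples.

Our results concern constant step sizes and do not cover the metric learning loss. Theorem 1 starts from the origin, whereas Theorem 5(b) uses a chosen initial point. We do not know whether the orders under $(\mathrm H_1)$ and $(\mathrm H_2)$ are also attained from the origin.

## A Supplementary

### A.1 Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function, and let $\psi=\Phi-\frac12$. Privacy implies that, on neighboring datasets, the probabilities of any event differ by at most $e^\epsilon-1+\delta\le3\epsilon$. The projection onto $\mathcal W$ multiplies a vector by a positive scalar, so it preserves the sign of every linear functional.

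**The term $\eta\sqrt T$.** Use the construction of Section 3.1 with $\theta=1$, and define

$$\Psi(u,v)=2^9\big[\alpha u/h-(64-2^{-9})v/2\big].$$

Then $\|\Psi\|\le2^{10}\alpha/h=\mathcal O(1/(\eta\sqrt T))$. Put $\zeta=10^{-4}$. For small $\xi$, (5)–(8) give

$$\Psi(\bar{\mathbf w}_T)\ge1-\zeta\ \text{ and }\ \Psi(\bar{\mathbf w}'_T)\le1+\zeta\ \text{ on }E,\qquad\Psi(\bar{\mathbf w}'_T)\le0\ \text{ on }E\setminus F.$$

Let $x=1/(\sigma\|\Psi\|)$. The event $\Psi(\mathbf w_{\rm priv})\le0$ has probability at least $1/600$ under $S'$, and at most $\Phi(-x/2)+T^{-2}$ under $S$. Privacy gives

$$1/600\le e\,\Phi(-x/2)+eT^{-2}+1/n,$$

so $x=\mathcal O(1)$.

Conditionally on the indices, the complementary event has probability $\frac12+\psi(x\Psi(\bar{\mathbf w}_T))$. Comparing the two datasets,

$$3\epsilon\ge\tfrac1{300}\psi((1+\zeta)x)-\big[\psi((1+\zeta)x)-\psi((1-\zeta)x)\big]-T^{-2}.$$

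The function $\psi$ is concave on $[0,\infty)$ and vanishes at $0$, so the bracket is at most $2\zeta\psi((1+\zeta)x)$. Since $T^{-2}\le\epsilon$, we obtain $\psi(x)=\mathcal O(\epsilon)$. Together with $x=\mathcal O(1)$, this gives $x=\mathcal O(\epsilon)$. Hence $\sigma\ge c\eta\sqrt T/\epsilon$.

**The term $\eta T/n$.** Use the datasets of Theorem 1(b), and let $D=\frac13\min\{1,\eta T/(40n)\}$. The event $\|\mathbf w_{\rm priv}\|\ge D$ has probability at least $1/50$ under $S'$, and probability $e^{-D^2/(2\sigma^2)}$ under $S$. Hence $D/\sigma=\mathcal O(1)$.

Since $\bar u'\ge0$ always, the event $u_{\rm priv}>0$ has probability at least $\frac12+\psi(D/\sigma)/25$ under $S'$. Under $S$ its probability is $\frac12$. Thus $D/\sigma=\mathcal O(\epsilon)$. The larger of the two lower bounds on $\sigma$ proves the theorem. ∎

### A.2 Proof of Theorem 4

We use two distributions. Both have balanced labels, and all their negative features equal zero.

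In the first, positive features equal $(a,0)$, where $a=\min\{\frac13,\frac1{\eta T}\}$. Then $R(\mathbf w)=(1-au)/4$ on $\mathcal W$, and $\bar u\le\eta Ta\le1$. With probability $\frac12$ we have $g_1\le0$, and then $u_{\rm priv}\le1$. The minimizer has $u=3$, so the expected excess risk is at least $a/4$. This proves the theorem when $\eta T<C$.

In the second, a positive feature equals $(1,0)$ with probability $\frac23$ and $(-1,0)$ otherwise. Then $\bar v=0$ and $\epsilon_{\rm risk}(\mathbf w)\ge|u-1|/12$. Condition on $\bar u\in[-3,3]$.

- If $\sigma\ge1$, the event $g_1\le-3\sigma$ gives $u_{\rm priv}\le0$.
- If $\sigma<1$ and $\bar u\le1$, the event $g_1\le-\sigma$ gives $u_{\rm priv}\le1-\sigma$.
- If $\sigma<1$ and $\bar u>1$, the event $g_1\ge\sigma\ge|g_2|$ gives $u_{\rm priv}\ge\min\{1+\sigma,3/\sqrt2\}=1+\sigma$.

Each event has probability at least an absolute constant, so the expected excess risk is at least $c\min\{1,\sigma\}$.

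For $\eta T\ge C$, apply Theorem 3. One of the two distributions then has expected excess risk at least

$$c\min\Big\{1,\ \max\Big\{\frac1{\eta T},\ \frac{\eta T}\epsilon\Big(\frac1{\sqrt T}+\frac1n\Big)\Big\}\Big\}.$$

The maximum is at least the geometric mean of its two entries. ∎

### A.3 Proof of Theorem 5

*Proof of (a).* Write $\boldsymbol\Delta=\mathbf w_t-\mathbf w'_t$. Immediately after the replaced step, $\|\boldsymbol\Delta\|\le2\eta$. At a later step, the distance cannot grow if the two indicators in (11) agree. If they disagree, its square changes by at most $\eta^2-2\eta|\langle\mathbf a_t,\boldsymbol\Delta\rangle|$.

Thus the square grows by at most $\eta^2$ per step, which settles $j=0$. Moreover, growth requires disagreement together with

$$|\langle\mathbf a_t,\boldsymbol\Delta\rangle|\le\eta/2,\qquad|\langle\mathbf a_t,\mathbf w\rangle-1|\le\eta/2,\tag{12}$$

where $\mathbf w$ is the longer of the two iterates. Disagreement also requires $\|\mathbf w\|\ge1$. The vector $\mathbf a_t$ is independent of both iterates.

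Under $(\mathrm H_1)$, growth therefore has conditional probability at most $L\eta$. Hence $\mathbb E\|\boldsymbol\Delta\|^2\le4\eta^2+L\eta^3T$.

Under $(\mathrm H_2)$, suppose $\boldsymbol\Delta\ne0$ and project onto a plane containing $\mathbf w$ and $\boldsymbol\Delta$. Let $\mathbf w_\perp$ be the component of $\mathbf w$ orthogonal to $\boldsymbol\Delta$.

- If $\|\mathbf w_\perp\|\ge\frac14$, then (12) defines a parallelogram of area at most $4\eta^2/\|\boldsymbol\Delta\|$.
- Otherwise, any solution of (12) in the unit disc gives $\frac34\le\frac14+\eta\|\mathbf w\|/(2\|\boldsymbol\Delta\|)$. The second strip in (12) then has width $\eta/\|\mathbf w\|\le\eta^2/\|\boldsymbol\Delta\|$. It meets the disc in area at most $2\eta^2/\|\boldsymbol\Delta\|$.

Growth thus has conditional probability at most $4L\eta^2/\|\boldsymbol\Delta\|$. Put $r=2\eta(L\eta T)^{1/3}\ge2\eta$. The quantity $\max\{\|\boldsymbol\Delta\|^2,r^2\}$ can grow only when $\|\boldsymbol\Delta\|\ge r/2$. Therefore

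$$\mathbb E\|\boldsymbol\Delta\|^2\le r^2+8L\eta^4T/r=2r^2.$$

In all three cases, Jensen's inequality and averaging over $t$ finish the proof. ∎

*Proof of (b).* The two runs will move vertically on interlaced lattices, and only one lattice produces a horizontal drift. Put

$$N=M_j/30,\qquad p=N/T,\qquad h=\eta/4,\qquad\alpha=1/(20\sqrt N).$$

Let $e_0=0$ if $j=0$, and $e_0=1/32$ otherwise. Draw $e$ uniformly from $[-e_0,e_0]$, and draw $s$ independently and uniformly from the interval below. Each of the following types has probability $p$.

| Type | $\mathbf a$ | Range of $s$ |
|---|---|---|
| P | $(\alpha s,\frac12(1-he))$ | $[\frac12,1]$ |
| Q | $(\alpha s,\frac12(1-he))$ | $[-1,-\frac12]$ |
| D | $(\alpha s,-\frac12(1-he))$ | $[-\frac14,\frac14]$ |

With the remaining probability, $\mathbf a$ is uniform on the background rectangle $[-\frac14,\frac14]\times[\frac34,\frac78]$.

For $j\ge1$, each type is uniform on a rectangle with sides $\alpha/2$ and $\eta/128$, the latter being shorter. It contributes $\mathcal O(N/(\eta T))$ to each one-dimensional density and $\mathcal O(N^{3/2}/(\eta T))$ to the planar density. Hence $(\mathrm H_j)$ holds with an absolute constant.

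Use the coordinates (4), start at $U_1=-\frac14$ and $V_1=0$, and replace $\mathbf a_1$ by $(0,\frac14)$. Then $V'_2=\frac12$ and $u'_2=u_1$.

**An idealized pair of runs.** Let $K_1=K_1'=0$ and $K'_2=\frac12$. At every step other than the replaced one, a run in state $K$ accepts P if $K<\frac14$, accepts Q if $K<-\frac14$, and always accepts D. It ignores the background. Accepting P or Q increases $K$ by $1$, and accepting D decreases it by $1$. Each acceptance adds $\eta\alpha s$ to a horizontal coordinate $\tilde u$, which starts at $u_1$.

The chain $K$ has stationary weight $1$ at $1$, and weight $2^{-m}$ at $-m$ for $m\ge0$. The chain $K'$ has stationary weight $2^{-m}$ at $\frac12-m$. Each starts from a state of weight $1$, so at every time its probabilities are bounded by these weights.

Let $B$ count the draws of types P, Q and D among $\mathbf a_1,\dots,\mathbf a_T$. Let $G$ be the event that $B\le6N$ and that both chains stay above $-\sqrt T/2$. Then

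$$\mathbb P[G^c]\le e^{-N}+\mathcal O\big(T2^{-\sqrt T/2}\big).\tag{13}$$

**The actual runs follow the idealized ones on $G$.** Suppose the acceptances have agreed so far. Then $u=\tilde u$, and

$$|U+\tfrac14|\le24N\alpha^2\le\tfrac1{16},\qquad|V-K|\le6Nhe_0\le\tfrac1{640}.$$

The last inequality uses $N\eta\le1/30$ for $j\ge1$. Since $h/\alpha<1$ and $-\sqrt T/2\le K\le1$, we have $|u|\le\frac5{16}$ and $\frac32\le v\le2+\eta$. So the background is inactive, D is active, and the projection has no effect.

A vector of type P or Q is active exactly when

$$V<\frac{e-sU}{1-he}.$$

This threshold lies in $[0.05,0.4]$ for P and in $[-0.4,-0.05]$ for Q. Since $K$ is an integer or a half-integer, the next acceptance also agrees. This completes the induction.

**The drift.** On half-integers, P and Q are accepted in the same states. Their horizontal means cancel, so $\mathbb E\tilde u'_t=u_1$. On integers the same cancellation occurs except at $K=0$, where the mean horizontal increment is $\frac34\eta\alpha p$.

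The mean increment of $|K|$ is $2p$ at $0$ and $-p$ elsewhere. From $\mathbb E|K_t|\ge0$ we obtain

$$\sum_{k<t}\mathbb P[K_k=0]\ge(t-1)/3.$$

Therefore $J=\frac1T\sum_t(\tilde u_t-\tilde u'_t)$ satisfies $\mathbb EJ\ge\eta\alpha p(T-1)/8\ge\eta\alpha N/9$. Also $|J|\le2\eta\alpha B$ and $\mathbb EB^2\le16N^2$. By the Cauchy–Schwarz inequality and (13), for large $C$,

$$\mathbb E\|\bar{\mathbf w}_T-\bar{\mathbf w}'_T\|\ge\mathbb E[J\,\mathbb I_G]\ge\eta\alpha N\Big(\frac19-8\sqrt{\mathbb P[G^c]}\Big)\ge\frac{\eta\sqrt N}{200}.\qquad∎$$
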